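# Heavy Tails and the Success of Variational Bayesian Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) is a standard method for estimating a blur kernel from one image. Wipf and Zhang rewrote it as a penalized regression, and argued that it succeeds because its penalty avoids bad local minima, especially with the Jeffreys prior. They did not show that it finds the kernel. We prove that it does in the classical model of natural images, where gradients are independent with density proportional to $\exp(-|t|^\alpha)$. The image is not sparse, the noise does not vanish, and the kernel is any finitely supported nonnegative filter, invertible or not. If the noise parameter $\lambda$ grows slowly with the image size, global minimizers of the VB cost are consistent exactly when $\alpha\le1$. For $\alpha<1$, one alternation from a generic centered kernel already gives a consistent estimate, and we find the exact leading error of later iterates. Near the no-blur solution, and within $45^\circ$ of the truth, this holds whichever local minimum the image step returns. In the same regime, using the true image prior makes both VB and MAP inconsistent. Setting $\lambda$ to the true noise variance also makes VB inconsistent.

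## 1 Introduction

Blind deconvolution seeks a blur kernel given only its noisy convolution with an unknown image. In the gradient domain the usual model is
$$y=a*X+\sigma N, \tag{1}$$
where $a$ is the kernel, $X$ contains the sharp gradients, and $N$ is white Gaussian noise. Gradients of natural scenes are commonly modeled as independent, with density proportional to $\exp(-|t|^\alpha)$ and $\alpha$ between about $0.5$ and $0.8$.

Joint MAP estimation can prefer the no-blur solution in this model, even with the correct prior (Levin et al., 2011a). VB algorithms do much better in practice (Miskin and MacKay, 2000; Fergus et al., 2006; Levin et al., 2011b; Babacan et al., 2012). To our knowledge, no VB estimator has been proved consistent in the model that was used to reject MAP. This paper gives such a proof and identifies the mechanism behind it.

Section 2 reviews existing explanations. Section 3 states our results for global minimizers and for the iteration. Section 4 considers the true image prior, Section 5 considers the choice of $\lambda$, and Section 6 concludes. Proofs are in the appendices.

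## 2 Existing Explanations of VB

Levin et al. (2011a) showed that exact marginalization over the image, under the true prior, identifies the kernel. Practical VB uses a fully factorized posterior, so it does not inherit this guarantee.

Wipf and Zhang (2013, Theorem 1) determined what practical VB minimizes. Write $-2\log$ of the assumed prior as $\min_\gamma[x^2/\gamma+\log\gamma+f(\gamma)]$, and let $\lambda$ be the assumed noise variance. Up to scaling and an additive constant, the cost is
$$\mathcal L_f(x,k)=\|y-k*x\|^2+\lambda\sum_i\min_{\gamma\ge0}\Big[\frac{x_i^2}{\gamma}+\log\Big(1+\frac{\gamma\|k\|^2}{\lambda}\Big)+f(\gamma)\Big]. \tag{2}$$
They recommended the Jeffreys prior, $f=0$, on grounds of concavity and scale invariance. They attributed the success of VB to the avoidance of local minima as $\lambda$ is lowered.

Later analyses mostly treat other costs and exactly sparse signals. Perrone and Favaro (2014) explain how total variation deconvolution leaves the no-blur solution for a step edge. Zhang et al. (2017) retain the $\ell_2$ normalization implicit in (2). For one spike and a simplified, strongly regularized Lasso cost, they show that the nontrivial local minima are shifted truncations of the kernel, and they conjecture that this holds much more broadly. Kuo et al. (2020) prove recovery from noiseless Bernoulli–Gaussian signals, under conditions that tie sparsity to the length and coherence of the kernel. Sun and Donoho (2021) allow constant sparsity, given an invertible kernel and an initial approximation.

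For dense images, the evidence on these costs has been largely empirical. Successful algorithms select salient edges (Cho and Lee, 2009; Xu and Jia, 2010). Krishnan et al. (2013) suggest that reweighting can achieve consistency in this way, and leave its analysis open. Cho and Lee (2017) ask whether the true kernel globally minimizes a strongly regularized MAP cost, and examine the question experimentally.

We reach three conclusions.

- VB with the Jeffreys prior recovers every kernel from a dense, noisy image, provided that the gradient tails are at least as heavy as Laplacian.
- Natural image statistics must hold for the data, but using them as the prior destroys the mechanism.
- Large $\lambda$ is more than an aid to optimization. It is the regime in which the estimator is consistent.

## 3 Analysis of Kernel Recovery

### 3.1 Notation and Definitions

Pixels form a $d$-dimensional discrete torus with $m=n^d$ sites. For sites, $|\cdot|$ is the maximum norm. For vectors, $\|\cdot\|$ is the Euclidean norm.

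In (1), the $X_i$ are independent with density $p(t)\propto\exp(-|t|^\alpha)$, where $0<\alpha<2$, and have variance $v$. The $N_i$ are independent standard normals, independent of $X$, and $\sigma\ge0$ is arbitrary. The kernel $a\ge0$ is supported in $\{|l|\le\ell\}$, where $\ell\ge1$, and $\|a\|=1$. These normalizations lose nothing, since rescaling $y$ only rescales $\sigma$ and $\lambda$.

We search over the window $\Omega=\{|l|\le3\ell\}$ and write $P$ for restriction to $\Omega$. When $f=0$, the cost (2) is invariant under $(x,k)\mapsto(x/s,sk)$. We may therefore take $k$ in
$$\mathbb K=\{k\in\mathbb R^\Omega:k\ge0,\ \|k\|=1\}.$$
With $u=\sqrt\lambda$, the cost becomes
$$\mathcal L(x,k)=\|y-k*x\|^2+u^2\sum_iG(|x_i|/u),\qquad G(t)=\min_{\gamma\ge0}\Big[\frac{t^2}\gamma+\log(1+\gamma)\Big]. \tag{3}$$
Direct calculation gives $G(0)=0$ and $G'=2\psi$, where $\psi(t)=(\sqrt{t^2+4}-t)/2$. Put $\varphi(t)=t\psi(t)$.

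Let $H$ be the convolution matrix of $k$. The cost is strictly convex in each single coordinate $x_i$, and exact minimization over that coordinate is the update
$$x_i\leftarrow T_u\big(x_i+[H^T(y-Hx)]_i\big),\qquad T_u(z)=(z-u^2/z)\,\mathbf 1\{|z|>u\}. \tag{4}$$
This shrinkage rule is known from Jeffreys-prior denoising (Figueiredo and Nowak, 2001).

**Definition 1.** An image $x$ is *stationary for $k$* if (4) leaves every coordinate unchanged.

Every local minimizer of $\mathcal L(\cdot,k)$ is stationary.

Define shifts by $(S_ja)_l=a_{l-j}$, and put $c_j(k)=\langle k,S_ja\rangle$. We fix $a,\alpha,\sigma$ and let $m\to\infty$. "With high probability" means with probability tending to one. Unless stated otherwise, $\lambda$ lies in an interval
$$\Lambda_m=[\lambda_m^-,\lambda_m^+],\qquad \lambda_m^-\to\infty,\qquad \lambda_m^+=o\big((\log m)^{2/\alpha}\big). \tag{5}$$
For example, $\lambda=\log m$ is always allowed, and requires no knowledge of $\alpha$ or $\sigma$.

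### 3.2 Global Minima

Let $q=\infty$ if $\alpha\le1$, and $q=\alpha/(\alpha-1)$ otherwise. Put $\mu(k)=\|(c_j(k))_j\|_q$, and let $\mathbb K^*$ be the set of maximizers of $\mu$ on $\mathbb K$.

**Theorem 1.** *Fix $\varepsilon>0$. With high probability, for all $\lambda\in\Lambda_m$, every global minimizer $(\hat x,\hat k)$ of (3) satisfies $\operatorname{dist}(\hat k,\mathbb K^*)<\varepsilon$. Moreover:*

1. *If $\alpha\le1$, then $\mathbb K^*$ consists exactly of the shifts of $a$ supported in $\Omega$.*
2. *If $\alpha>1$ and $a$ has at least two nonzero entries, then $\mathbb K^*$ contains no shift of $a$.*

So for every nontrivial blur, VB in the regime (5) is consistent up to translation if and only if $\alpha\le1$. This is the range in which Levin et al. established the failure of MAP. The kernel may have spectral zeros, and its shifts may be highly correlated.

### 3.3 Convergence of the Iteration

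We now show that the nonconvexity of (3) does not prevent recovery. Color the pixels with at most $\chi=(12\ell+1)^d$ colors, so that pixels of equal color are more than $6\ell$ apart. A *cold sweep* starts from $x=0$ and applies (4) once to every pixel, one color after another.

**Algorithm 1.** Given $k^0\in\mathbb K$ and any sequence $\lambda_t\in\Lambda_m$, repeat the following for $t=1,2,\dots$, with $u=\sqrt{\lambda_t}$.

- **Image step.** Using $k^{t-1}$, let $x$ be either the result of a cold sweep or any stationary image.
- **Kernel step.** Set $k^t=k'/\|k'\|$, where
$$k'=\arg\min_{k\in\mathbb R^\Omega,\ k\ge0}\|y-k*x\|^2+\zeta\|k\|^2,\qquad \zeta=u^2\sum_i\varphi(|x_i|/u). \tag{6}$$

Step (6) is the usual VB kernel update. Indeed, $\zeta$ is the sum of the posterior variances $\lambda\gamma_i/(\lambda+\gamma_i)$ at the optimal $\gamma_i$.

**Theorem 2.** *Let $\alpha<1$. Suppose that $c_j(k^0)$ has a unique maximizer $j_0$, and that $a'=S_{j_0}a$ is supported in $\Omega$. Unless the first image step is a cold sweep, assume also that*
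$$\min_\omega\Big|\sum_lk^0_le^{\mathrm i\omega\cdot l}\Big|^2>\frac12\qquad\text{or}\qquad\langle k^0,a'\rangle^2>\frac12. \tag{7}$$
*Then with high probability, uniformly over all schedules and all choices of stationary images,*
$$k^1=a'+O\big(\lambda_1^{\alpha/2-1}\big),\qquad k^t=a'+\alpha v\,\lambda_t^{\alpha/2-1}\big(\beta(a')+o(1)\big)\quad\text{for all }t\ge2,$$
*where*
$$\beta(a')=(I-a'a'^T)\,P\sum_j\langle a,S_ja\rangle\,S_ja'.$$

The support condition holds whenever $k^0$ is close to a kernel supported in $\{|l|\le\ell\}$. Among such $k^0$, uniqueness of $j_0$ fails only on finitely many hyperplanes.

In particular, the no-blur kernel $\delta$ satisfies every hypothesis, including (7), if $a$ has a unique largest entry. If there are ties, almost every small perturbation of $\delta$ does. Thus one iteration takes the no-blur solution to a consistent estimate, even if an adversary chooses the local minimum in $x$.

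**Corollary 1.** *Let $\alpha<1$. With high probability, uniformly over $\lambda\in\Lambda_m$, every global minimizer of (3) satisfies $\hat k=a'+\alpha v\lambda^{\alpha/2-1}(\beta(a')+o(1))$, where $a'$ is the nearest shift of $a$.*

The leading error does not depend on $\sigma$. The proof of Theorem 1(2) shows that $\beta(a)\ne0$ for every nontrivial blur, so the order cannot be improved in general.

### 3.4 Analysis Summary

The proofs rest on a deterministic inequality that bounds the improvement achieved by any image by a sum of single-pixel improvements. It shows that (3) favors the unit-norm filter whose output has the heaviest tail.

When $\alpha<1$, a large output is almost always caused by one large gradient, and the surrounding patch of $y$ is then nearly a multiple of $a$. This *single big jump* principle, and its change of behavior at $\alpha=1$, are classical for moving averages (Rootzén, 1986; Davis and Resnick, 1988). Our contribution is to show that VB selects these patches. In particular, its many possible stationary images agree except on a negligible set of pixels.

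## 4 The Role of Natural Image Statistics

Theorems 1 and 2 use the tails of the data, but the estimator uses a different prior. Now suppose that the assumed prior is proportional to $\exp(-\kappa|x|^\alpha/2)$, for any $\kappa>0$. This includes the true prior. Scale invariance is lost, so we impose the customary constraints $k\ge0$ and $\sum_lk_l=1$. The target is $k^*=a/\|a\|_1$.

**Theorem 3.** *Let $\alpha\le1$ and $\lambda\to\infty$.*

1. *The kernels globally minimizing the VB cost (2) with this prior converge in probability to the uniform kernel on $\Omega$, whatever $a$ is.*
2. *Suppose that $a$ is not constant on its support and that $\lambda^{\alpha/(2-\alpha)}=o(\log m)$. There is $c>0$ such that, with high probability, no global minimizer of the MAP cost $\|y-k*x\|^2+\lambda\kappa\sum_i|x_i|^\alpha$ has its kernel within $c$ of a shift of $k^*$.*

The growth condition in the second part gives MAP the same range of edge thresholds that (5) gives VB.

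The two failures have different causes. VB with the true prior does not threshold, so the many ordinary pixels outweigh the edges. MAP does threshold, but a sharper kernel lowers its threshold and is rewarded for doing so. The Jeffreys penalty has the threshold $\sqrt\lambda$ for every normalized kernel. This confirms, in a precise form, the claim of Wipf and Zhang that the best prior for VB need not describe the images.

## 5 Choosing $\lambda$

It is customary to lower $\lambda$ toward the noise variance. Theorem 2 permits any schedule inside $\Lambda_m$. The next result shows that consistency is lost at the customary endpoint.

**Theorem 4.** *Let $\sigma>0$, and let $e$ be a coordinate unit vector. There is a finite set $\mathcal E\subset(\sigma^2,\infty)$ with the following property. Fix $\lambda>0$ outside $\mathcal E$, and let $a\propto\delta+\varepsilon S_e\delta$ with $\varepsilon>0$ sufficiently small. Then there is $c>0$ such that, with high probability, no local minimizer of (3) has its kernel within $c$ of a shift of $a$.*

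This covers every $\lambda\le\sigma^2$. In that range, the proof shows that the cost at the true kernel decreases toward the no-blur solution. A related preference of factorized posteriors for orthogonal mixing is known in independent component analysis (Ilin and Valpola, 2005).

## 6 Conclusion

For the standard statistical model of image gradients, we have shown the following.

- VB with the Jeffreys prior and slowly growing $\lambda$ is consistent for every kernel and noise level exactly when $\alpha\le1$.
- For $\alpha<1$, a linear-time iteration has the same leading error as the global minimizer.
- Substituting the true prior, or the true noise variance, destroys consistency.

These results explain an estimator and do not claim that it is efficient. Its error decays only as a power of $\log m$, with constants that depend on the kernel. Consistent estimators based on higher-order statistics have long been known (Donoho, 1981; Lii and Rosenblatt, 1982).

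Two further limitations remain. Our image steps do not include the implementation that interleaves one reweighting with each kernel update. The independence assumption also leaves out the extended contours of real photographs.

## Appendix A: Proofs

Positive constants $K$ and $c$ may change from line to line, and do not depend on $m$, $u$, $x$ or $k$. Put $D=6\ell$, $Y_i=(y_{i+l})_{l\in\Omega}$ and $Z_i=\langle k,Y_i\rangle=[H^Ty]_i$. Then
$$Y_i=\sum_jX_{i+j}\,PS_ja+\sigma(N_{i+l})_{l\in\Omega}, \tag{8}$$
so $Y_i$ involves only variables within distance $D$ of $i$. The parameter $u$ ranges over $[u^-,u^+]$, where $u^-\to\infty$ and $(u^+)^\alpha=o(\log m)$.

The function $\psi$ is positive and decreasing, with $1-t/2\le\psi(t)\le1$. Both $G$ and $\varphi$ are increasing, $\varphi$ is subadditive, and
$$\max\{2t-\tfrac{t^2}2,\ \tfrac32\min(t,1)\}\le G(t)\le2t,\qquad \varphi(t)\ge\max\{t-\tfrac{t^2}2,\ \tfrac12\min(t,1)\}. \tag{9}$$
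The function $T_u(z)$ is 2-Lipschitz in each of $z$ and $u$.

### Preliminary Lemmas

**Lemma 1.** *Let $k\ge0$ and let $x$ be arbitrary. Put $w_i=\min(|x_i|k,|Y_i|)$, taken entrywise. Then*
$$\|y\|^2-\|y-k*x\|^2\le\sum_i\big(2\langle w_i,|Y_i|\rangle-\|w_i\|^2\big).$$
*The $i$-th term is at most $\min(2|x_i|\|k\|\|Y_i\|,\ \|Y_i\|^2)$.*

*Proof.* The function $h_j(s)=y_j^2-(|y_j|-s)_+^2$ is concave and nondecreasing on $[0,\infty)$ and vanishes at zero. It is therefore subadditive, and
$$y_j^2-(y_j-(k*x)_j)^2\le h_j(|(k*x)_j|)\le\sum_ih_j(|x_i|k_{j-i}).$$
Sum over $j$ and exchange the sums. The last assertion is immediate. ∎

**Lemma 2.**

(a) *For fixed $R$ and $K$, let $V=(\sum_{|j|\le R}|X_j|^\alpha)^{1/\alpha}+K\sum_{|j|\le R}|N_j|$. Then $\mathbb E[1+V^2;V>t]\le e^{-(1-o(1))t^\alpha}$ as $t\to\infty$.*

(b) *Let $\xi_i(u)\ge0$ be nonincreasing in $u$, with $\mathbb E\xi_i(u)\le e^{-(1-o(1))(bu)^\alpha}$ uniformly in $i$ and $m$. If $0<b'<b$, then with high probability $\sum_i\xi_i(u)\le me^{-(b'u)^\alpha}$ for all $u$.*

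(c) *Fix $k\in\mathbb K$, $b>0$ and $b'>b/\mu(k)$. With high probability, for all $u$ there are at least $me^{-(b'u)^\alpha}$ sites with disjoint patches and $Z_i>bu$.*

*Proof.* (a) We have $\mathbb Ee^{s|X_0|^\alpha}<\infty$ for every $s<1$. Apply Chernoff's bound to the first sum. The Gaussian part exceeds $\varepsilon t$ with probability at most $Ke^{-c_\varepsilon t^2}$, which is negligible because $\alpha<2$. Hölder's inequality accounts for the factor $1+V^2$.

(b) Apply Markov's inequality at the integers $u\ge\lfloor u^-\rfloor$, using a constant between $b'$ and $b$. The failure probabilities are at most $e^{-cu^\alpha}$, and their sum tends to zero. Monotonicity covers the other values of $u$.

(c) Choose $\xi\ge0$ with $\|\xi\|_\alpha=1$ and $\sum_jc_j(k)\xi_j=\mu(k)$. Suppose that $X_{i+j}>t\xi_j/\mu(k)$ whenever $c_j(k)>0$, and that the noise term in $Z_i$ is nonnegative. Then $Z_i>t$. Hence
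$$\mathbb P(Z_i>t)\ge e^{-(1+o(1))(t/\mu(k))^\alpha}.$$
Take $cm$ sites at mutual distance greater than $2D$. The number of them with $Z_i>b\lceil u\rceil$ is binomial with mean $m^{1-o(1)}$. By Chebyshev's inequality and a union bound over the $m^{o(1)}$ values of $\lceil u\rceil$, with high probability it is always at least half its mean. ∎

Call two sites adjacent if their distance is at most $D$. A *cluster* of $x$ is a connected component of its support. The convolutions of $k$ with different clusters have disjoint supports.

If $x$ is stationary and $x_i\ne0$, then
$$[H^T(y-Hx)]_i=u\operatorname{sgn}(x_i)\,\psi(|x_i|/u). \tag{10}$$
Multiply by $x_i$ and sum over a cluster $C$. With $z=k*x_C$, this gives
$$\langle z,y\rangle=\|z\|^2+u^2\sum_{i\in C}\varphi(|x_i|/u). \tag{11}$$

The next lemma is proved in Appendix B.

**Lemma 3.** *There are random variables $J_i(u)\ge0$, nonincreasing in $u$ and determined by $y$, such that:*

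(a) *$\mathbb P(J_i(u)\ge t)\le\exp(-cu^\alpha t^{\alpha/3})$ for all $t\ge1$ and all large $u$.*

(b) *For every $k\in\mathbb K$ and every stationary $x$, a cluster containing $i$ has at most $KJ_i(u)$ sites.*

(c) *With high probability, $x_i^2\le Ku^2J_i(u)^{4D+1}$ for all $i$, $u$, $k$ and all stationary $x$.*

### Proof of Theorem 1

Call $\|y\|^2-\mathcal L(x,k)$ the *gain*, and fix $0<\eta\le1/8$. By Lemma 1, the gain is at most the sum over $i$ of
$$2\langle w_i,|Y_i|\rangle-\|w_i\|^2-u^2G(|x_i|/u).$$
We claim that such a term can be positive only if
$$\|Y_i\|>(1+\eta)u\qquad\text{or}\qquad\langle k,|Y_i|\rangle>(1-2\eta)u. \tag{12}$$

Rescale so that $u=1$. Suppose that the term is positive and $\|Y_i\|\le1+\eta$. Put $t=|x_i|$ and $s=\|w_i\|\le t$. Then
$$2s(1+\eta)-s^2>G(t)\ge G(s)\ge2s-s^2/2,$$
so $s<4\eta$. It follows that $G(t)<9\eta$, and (9) gives $t<6\eta$. Finally, $2t\langle k,|Y_i|\rangle>G(t)\ge2t-t^2/2$, so $\langle k,|Y_i|\rangle>1-2\eta$. This proves the claim.

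Let $\mu^*=\max_{\mathbb K}\mu$. Let $V_i$ be the variable of Lemma 2(a) centered at $i$, with $R=D$ and $K=2\sigma/\mu^*$. For any $k\in\mathbb K$, (8) and Hölder's inequality give
$$\langle k,|Y_i|\rangle\le\max\{\mu(k),\mu^*/2\}\,V_i.$$
For $\alpha\le1$ this uses $\|\cdot\|_1\le\|\cdot\|_\alpha$. Taking $k=|Y_i|/\|Y_i\|$ shows that $\|Y_i\|\le\mu^*V_i$.

If $\mu(k)\le(1-3\eta)\mu^*$, either alternative in (12) implies $\mu^*V_i>(1+\eta)u$. By Lemma 2(a,b), with high probability the gain for all such $k$, and all $x$ and $u$, is at most
$$\sum_i(\mu^*V_i)^2\,\mathbf 1\{\mu^*V_i>(1+\eta)u\}\le m\exp\!\big[-((1+\tfrac34\eta)u/\mu^*)^\alpha\big].$$

Now fix $k\in\mathbb K^*$. Lemma 2(c) gives at least $m\exp[-((1+\eta/2)u/\mu^*)^\alpha]$ sites with disjoint patches and $Z_i>(1+\eta/4)u$. Set $x_i=Z_i-u$ at these sites and $x_i=0$ elsewhere. Since $G(t)\le2t$, each site gains at least $(Z_i-u)^2\ge1$ for large $m$.

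The total exceeds the preceding upper bound. Every global minimizer therefore has $\mu(\hat k)>(1-3\eta)\mu^*$. As $\eta$ is arbitrary and $\mathbb K$ is compact, the first assertion follows.

If $\alpha\le1$, then $\mu(k)=\max_j\langle k,S_ja\rangle\le1$, with equality exactly at shifts of $a$.

Let $\alpha>1$, and suppose that $A=\operatorname{supp}a$ has at least two points. By maximizing a linear functional that is not constant on $A$, we find $l\in(A+A-A)\setminus A$. This point lies in $\Omega$, and some $j$ has both $c_j(a)>0$ and $(S_ja)_l>0$. Along the curve $(a+sS_l\delta)/\sqrt{1+s^2}$, the function $\mu$ therefore has a positive right derivative at $s=0$. So $a$ is not a maximizer. All shifts of $a$ in $\mathbb K$ have the same value of $\mu$, which proves part 2. The same choice of $l$ gives $\beta(a)_l>0$. ∎

### Proof of Theorem 2

After shifting $X$, we may rename $a'$ as $a$ and assume $j_0=0$. We analyze one iteration from any $k$ in a small neighborhood $U$ of $k^0$. Write $c_j=c_j(k)$, $\mu=c_0(k)$ and $\mu_0=c_0(k^0)$.

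Choose $0<\theta\le1/2$ and $U$ so that $c_j\le(1-\theta)\mu$ for all $j\ne0$. If (7) holds, require also that one of its two quantities is at least $1/2+\theta$ throughout $U$. Let $\eta>0$ be small, depending only on $\theta$ and $\mu_0$. Shrink $U$ so that $(1+\eta)^{-1}\le\mu/\mu_0\le1+\eta$.

**Step 1: Regular sites.** By Lemma 3(a), we can choose $M$ so that $\mathbb P(J_i(u)>M)\le e^{-(2u/\mu_0)^\alpha}$. Take $R$ large compared with $DM$ and $D\chi$, and put
$$V_i=\sum_{|j-i|\le R}\Big(|X_j|+\frac{4\sigma}{\mu_0}|N_j|\Big).$$
Call $i$ *regular* if $\mu_0V_i\le(1+3\eta)u$ and $J_j(u)\le M$ for all $|j-i|\le D$. This notion does not depend on $k$ or $x$. We prove the following.

> $(*)$ If $i$ is regular, then $x_i=T_u(Z_i)$, and $x$ has at most one nonzero entry within distance $D$ of $i$.

Rescale so that $u=1$. Then $\mu V_i\le1+5\eta$. For $|j-i|\le R-D$, (8) gives
$$|Z_j|\le\mu|X_j|+(1-\theta)\mu(V_i-|X_j|).$$
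Call such a site $j$ *dominant* if $|X_j|>V_i/2$. There is at most one dominant site, and
$$|Z_j|\le(1-\theta/2)(1+5\eta)\quad\text{if $j$ is not dominant}. \tag{13}$$
At a dominant site, $|Z_j|\le1+5\eta$, so $|T_1(Z_j)|\le10\eta$.

*Cold sweep.* We show by induction on $g$ that $x_j=T_1(Z_j)$ for every site $j$ of color $g$ with $|j-i|\le(\chi-g+1)D$. The previously updated neighbors of $j$ are covered by the induction hypothesis.

If $j$ is dominant, those neighbors are zero by (13), so $x_j=T_1(Z_j)$. Otherwise the argument of $T_1$ in (4) has magnitude at most $(1-\theta/2)(1+5\eta)+10\eta<1$, so $x_j=0=T_1(Z_j)$. This proves $(*)$.

*Stationary image.* Let $C$ be a cluster that comes within distance $D$ of $i$. By Lemma 3(b) and the choice of $R$, it lies within distance $R-D$ of $i$. Put
$$z=k*x_C,\qquad t=\|x_C\|_1,\qquad s=\|z\|\le t,\qquad w=\min(t,s/\mu).$$
For every $l$ we have $|\langle z,S_la\rangle|\le\min(\mu t,s)=\mu w$ and $|z_l|\le s\le w$. Hence $\langle z,y\rangle\le\mu V_iw$, and (11) gives
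$$s^2+\sum_{j\in C}\varphi(|x_j|)\le(1+5\eta)w. \tag{14}$$
We bound the left side from below in the two cases of (7).

- If $\mu^2\ge1/2+\theta$, subadditivity and (9) give the lower bound $\mu^2w^2+\varphi(w)\ge w+\theta w^2$.
- In the spectral case, $s^2\ge(1/2+\theta)\|x_C\|^2$. Then (9) gives the lower bound $s^2+t-\|x_C\|^2/2\ge w+\theta s^2\ge w+\theta\mu^2w^2$.

In both cases $w\le5\eta/(\theta\mu^2)$. Since (14) also gives $\varphi(t)\le(1+5\eta)w$, we obtain $t\le K_0\eta$, where $K_0$ depends only on $\theta$ and $\mu_0$.

By (10), every $j\in C$ satisfies
$$|Z_j|\ge\psi(|x_j|)-s\ge1-\tfrac32K_0\eta.$$
For small $\eta$, this contradicts (13) unless $j$ is dominant. So only the dominant site can be nonzero within distance $D$ of $i$.

If $i$ is dominant, its neighbors vanish and stationarity reads $x_i=T_1(Z_i)$. Otherwise $x_i=0=T_1(Z_i)$. This proves $(*)$.

**Step 2: Irregular sites.** Define
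$$\Xi(u)=\sum_{i\text{ irregular}}\big(V_i^2/u^2+J_i(u)^{4D+1}\big),\qquad \Theta=\mathbb E[X_0T_u(\mu X_0)].$$
The contribution of each site to $\Xi$ is nonincreasing in $u$. Each moment of the expression in parentheses is bounded uniformly for large $u$. By Lemma 2(a) and the choice of $M$, a site is irregular with probability at most $\exp[-(1-o(1))((1+3\eta)u/\mu_0)^\alpha]$.

Hölder's inequality and Lemma 2(b) now show that, with high probability,
$$\Xi(u)\le m\exp[-((1+2\eta)u/\mu_0)^\alpha]\quad\text{for all }u.$$
On the other hand, $\Theta=\exp[-(1+o(1))(u/\mu)^\alpha]$ and $\mu\ge\mu_0/(1+\eta)$. Call a quantity *negligible* if it is $O(m\Theta e^{-cu^\alpha})$, uniformly in $k$ and $u$. Then $u^2\Xi$ is negligible.

We have $\|Y_i\|\le V_i$. For a cold sweep, induction over the colors gives $|x_i|\le KV_i$. For a stationary image, Lemma 3(c) applies. In either case, the sum of $x_i^2+\|Y_i\|^2$ over irregular sites is negligible.

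**Step 3: The mean update.** Let $F(k,u)=\mathbb E[T_u(Z_0)Y_0]$. We show that, uniformly on $U$ as $u\to\infty$,
$$\frac{F(k,u)}\Theta=(1+o(1))\,a+\alpha\mu^{1-\alpha}u^{\alpha-2}\Big(v\sum_{j\ne0}c_jPS_ja+\sigma^2k+o(1)\Big), \tag{15}$$
where the first $o(1)$ is a scalar.

Write $Z_0=\mu X_0+Q$ and $\Theta'=\mathbb ET_u'(\mu X_0)$. Since $\alpha<1$, the ratio $p(t-s)/p(t)$ is at most $e^{|s|^\alpha}$. It tends to $1$ as $|t|\to\infty$, locally uniformly in $s$. The functions $tT_u(\mu t)$ and $T_u'(\mu t)$ are nonnegative and vanish for $|t|<u/\mu$. A change of variables therefore shows that
$$\frac{\mathbb E[X_0T_u(\mu X_0+s)]}{\Theta}\to1,\qquad\frac{\mathbb E[T_u'(\mu X_0+s)]}{\Theta'}\to1,$$
locally uniformly in $s$. Both ratios are bounded in magnitude by $K(1+|s|)e^{|s/\mu|^\alpha}$.

Moreover,
$$|Q/\mu|^\alpha\le(1-\theta)^\alpha\sum_{0<|j|\le D}|X_j|^\alpha+K\sum_{l\in\Omega}|N_l|^\alpha,$$
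and this remains true if any term of $Q$ is shrunk. The exponential of the right side is integrable against every polynomial in these variables.

Dominated convergence gives $\mathbb E[X_0T_u(Z_0)]=(1+o(1))\Theta$. For $j\ne0$, the variable $X_j$ is centered and independent of $Z_0-c_jX_j$, so
$$\mathbb E[X_jT_u(Z_0)]=c_j\int_0^1\mathbb E[X_j^2T_u'(Z_0-\tau c_jX_j)]\,d\tau=(c_jv+o(1))\Theta'.$$
In the same way, $\mathbb E[N_lT_u(Z_0)]=(\sigma k_l+o(1))\Theta'$.

Finally, integration by parts gives
$$\Theta'=\frac\alpha\mu\int|t|^{\alpha-2}\,tT_u(\mu t)p(t)\,dt=(1+o(1))\,\alpha\mu^{1-\alpha}u^{\alpha-2}\,\Theta.$$
The last equality holds because the probability measure $tT_u(\mu t)p(t)\,dt/\Theta$ is carried by $|t|\ge u/\mu$, and gives vanishing mass to $|t|>(1+\varepsilon)u/\mu$ for each $\varepsilon>0$. Substituting in (8) proves (15).

**Step 4: Concentration.** The average $m^{-1}\sum_iT_u(Z_i)Y_i$ has mean $F(k,u)$. Its variance is $O(1/m)$, since its terms have a fixed dependence range and norm at most $\|Y_i\|^2$. With high probability, both the average and its mean are $K$-Lipschitz in $(k,u)$.

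Apply Chebyshev's inequality on a net of mesh $m^{-c}$, with $c<1/(|\Omega|+3)$. With high probability the average is within $Km^{-c}$ of $F$, for all $k$ and $u$. Since $u^\alpha=o(\log m)$, it follows that $\sum_iT_u(Z_i)Y_i-mF$ is negligible.

**Step 5: The kernel step.** Let $W$ be the convolution matrix of $x$, so that $Wk=k*x$ and $W^Ty=\sum_ix_iY_i$. By Steps 1, 2 and 4, the difference $W^Ty-mF$ is negligible.

Write $W^TW+\zeta I=sI+B$, with $s=\|x\|^2+\zeta$. The entries of $B$ are sums of products $x_ix_j$ with $0<|i-j|\le D$. By $(*)$, such a product is nonzero only if both sites are irregular. Hence $\|B\|$ is negligible.

At a regular site, $x_i^2+u^2\varphi(|x_i|/u)=T_u(Z_i)Z_i$. Summing over these sites shows that $s\ge m\langle k,F\rangle$ up to a negligible term. By (15), $s\ge cm\Theta$.

The optimality condition for (6) is $sk'=(W^Ty-Bk')_+$. It gives $\|k'\|\le\|W^Ty\|/(s-\|B\|)=O(1)$, so $sk'-mF_+$ is negligible. All explicit terms in (15) are nonnegative, so $F_+$ has the same expansion as $F$. Normalizing,
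$$\frac{k'}{\|k'\|}=a+\alpha\mu^{1-\alpha}u^{\alpha-2}\Big[(I-aa^T)\Big(vP\sum_jc_jS_ja+\sigma^2k\Big)+o(1)\Big]. \tag{16}$$
This holds on one event of high probability, for all $k\in U$, all $u$ and all permitted images. It proves the claim for $k^1$.

The kernel $a$ itself satisfies every hypothesis on $k^0$, including (7). So (16) also holds on a neighborhood of $a$. By induction, $k^t=a+o(1)$ uniformly over $t\ge1$. For such kernels $\mu\to1$, $c_j\to\langle a,S_ja\rangle$ and $(I-aa^T)k\to0$. Equation (16) then gives the stated expansion for $t\ge2$. ∎

### Proof of Corollary 1

The image $\hat x$ is stationary for $\hat k$. It is nonzero with high probability, because the optimal gain is positive.

In (2), hold $\hat x$ and its optimal variances fixed, and bound each logarithm by its tangent in $\|k\|^2$ at $1$. Up to a constant, this gives the objective in (6). That objective majorizes the cost and agrees with it at $\hat k$. By scale invariance, $(\hat x,\hat k)$ is also a global minimizer over unnormalized kernels. So $\hat k$ is the unique minimizer in (6).

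By Theorem 1, $\hat k$ approaches the finite set of shifts of $a$ in $\mathbb K$. Apply (16) near each of these shifts, with $k'=k=\hat k$. ∎

### Proof of Theorem 3

**Part 1.** Put $w=\|k\|^2/\lambda$, and note that $\|k\|\le1$. We have
$$\log(1+\gamma w)=\log\gamma+\min_{z>0}[z/\gamma+zw-\log z-1].$$
Up to a constant, the minimum in (2) therefore equals $\Psi(x_i^2,w)$, where
$$\Psi(s,w)=\min_{z>0}\big[\kappa(s+z)^{\alpha/2}+zw-\log z\big].$$
This function is continuous, and it is concave and strictly increasing in $s$. Hence $\Psi(s,w)-\Psi(0,w)\ge c\min(s,1)$ for $0\le w\le1$. At $s=w=0$ the minimizer $z_0>0$ is unique, so $\Psi(0,w)=\Psi(0,0)+z_0w+o(w)$.

By Lemma 1, optimizing over $x$ improves on $x=0$ by at most
$$\sum_i\sup_{t\ge0}\big[\min(2t\|Y_i\|,\|Y_i\|^2)-c\lambda\min(t^2,1)\big]\le\frac1{c\lambda}\sum_i\big(\|Y_i\|^2+\|Y_i\|^4\big).$$
This is $o(m)$ in probability. Thus $m^{-1}\min_x\mathcal L_f(x,k)$ equals a term independent of $k$, plus $z_0\|k\|^2$, plus an error that tends to zero uniformly. The uniform kernel is the unique minimizer of $\|k\|^2$ on the simplex.

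**Part 2.** Put $u=\lambda^{1/(2-\alpha)}$ and $\bar k=k/\|k\|$. In terms of $t_i=\|k\||x_i|/u$, the penalty at site $i$ is $u^2\kappa\|k\|^{-\alpha}t_i^\alpha$. Define
$$\tau(k)=\inf_{t>0}\tfrac12\big(t+\kappa\|k\|^{-\alpha}t^{\alpha-1}\big)=c_{\alpha,\kappa}\|k\|^{-\alpha/(2-\alpha)}.$$
By Lemma 1, the gain over $x=0$ is at most $\sum_i\|Y_i\|^2\mathbf 1\{\|Y_i\|>\tau(k)u\}$.

Move a small amount of mass from a smaller positive entry of $k^*$ to a larger one, and call the result $k^\circ$. This increases the norm to first order, while $\langle\bar k^\circ,a\rangle$ changes only to second order. We can therefore choose $\eta>0$ and constants with
$$(1+\eta)\tau(k^\circ)/\langle\bar k^\circ,a\rangle<b_1<b_2<b_3<\tau(k^*).$$

Near any shift of $k^*$ we have $\tau(k)\ge b_3$. The proof of Theorem 1 gives $\|Y_i\|\le V_i$. By Lemma 2(a,b), with high probability the gain there is at most $me^{-(b_2u)^\alpha}$.

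By Lemma 2(c), there are at least $me^{-(b_1u)^\alpha}$ disjoint patches with $\langle\bar k^\circ,Y_i\rangle>(1+\eta)\tau(k^\circ)u$. Fitting one spike to each gains at least $cu^2$ per patch. So $k^\circ$ achieves a strictly larger gain. ∎

### Proof of Theorem 4

Write $T=T_u$, $\bar T(z)=z-T(z)$ and $r=y-Hx$. Stationarity means that
$$x=T(w),\qquad w=H^Ty-(H^TH-I)x,$$
and it implies $H^Tr=\bar T(w)$.

For $k$ near $\delta$ we have $\|H^TH-I\|\le1/4$, so the map from $x$ to $T(w)$ is a contraction. The stationary image is then unique, has norm at most $K\|y\|$, and is $K\|y\|$-Lipschitz in $k$. Consequently
$$\Gamma(k)=\frac1m\sum_ix_i(k_0r_{i+e}-k_er_i)$$
is $K$-Lipschitz with high probability. At a local minimizer with $k_0,k_e>0$, rotating these two coordinates shows that $\Gamma(k)=0$. It suffices to bound $\Gamma(a)$ away from zero, since the same argument applies to each shift of $a$.

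Put $y^0=X+\sigma N$. For vectors, let $O(\varepsilon^j)$ denote a term of norm at most $K\varepsilon^j(\|X\|+\|N\|)$. At $k=a$ we have $x=T(y^0)+O(\varepsilon)$. Substituting back gives
$$w=y^0+\varepsilon\Delta+O(\varepsilon^2),\qquad\Delta_i=X_{i-e}-T(y^0_{i-e})+\bar T(y^0_{i+e}).$$
Also, $r_i=\bar T(w_i)-\varepsilon\bar T(y^0_{i+e})$ up to a vector that is $O(\varepsilon^2)$. By the law of large numbers, with high probability $\Gamma(a)$ is within $K\varepsilon^2$ of
$$\mathbb E\Big[T(y_0^0+\varepsilon\Delta_0)\big\{\bar T(y_e^0+\varepsilon\Delta_e)-\varepsilon\bar T(y^0_{2e})-\varepsilon\bar T(y^0_0)\big\}\Big].$$

This expression vanishes at $\varepsilon=0$. We may differentiate there by dominated convergence, because $T$ is Lipschitz and $y_0^0$ has a density. Evaluate all functions below at $y_0^0$. By independence and symmetry, the derivative is
$$\mathbb ET'\cdot\mathbb E\bar T^2+\mathbb E\bar T'\cdot\mathbb E[(X_0-T)\,T]-\mathbb E[T\bar T].$$
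Gaussian integration by parts gives $\mathbb E[(X_0-T)\,T]=\mathbb E[T\bar T]-\sigma^2\mathbb ET'$. The derivative therefore equals $\mathbb ET'\cdot\mathcal D(u)$, where $\mathbb ET'>0$ and
$$\mathcal D(u)=\mathbb E\big[\bar T^2-T\bar T-\sigma^2\bar T'\big].$$
The conclusion of the theorem follows whenever $\mathcal D(u)\ne0$.

Put $\varsigma=\sigma^2/u^2$ and $t=|y^0_0|/u$. The integrand divided by $u^2$ is $t^2-\varsigma$ for $t<1$, and $(2+\varsigma)/t^2-1$ for $t>1$. Suppose that $\varsigma\ge1$. Its integral over $[0,s]$ is negative for $0<s\le1$. For $s>1$ the integral is
$$\frac{10}3-\frac{2+\varsigma}s-s\le\frac{10}3-2\sqrt3<0.$$
The law of $y_0^0$ is symmetric and unimodal, being a convolution of two such laws. It is therefore a mixture of centered uniform laws, and $\mathcal D(u)<0$ for $u\le\sigma$.

As $u\to\infty$, $\mathcal D(u)\to\mathbb E(y_0^0)^2-\sigma^2=v>0$. The density of $y_0^0$ is real analytic, so $\mathcal D$ is real analytic on $(0,\infty)$. It thus has finitely many zeros, all greater than $\sigma$. Let $\mathcal E$ be the set of their squares. ∎

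## Appendix B: Clusters of Stationary Images

We prove Lemma 3. For a set $C$ of sites, put
$$E_u(C)=u^{-2}\sum_{j\in C}\|Y_j\|^2\,\mathbf 1\{\|Y_j\|>u/4\}.$$

**Cluster size.** Rescale so that $u=1$. Let $C$ be a cluster of a stationary image, with $z=k*x_C$ and $E=E_1(C)$. Apply Lemma 1 to $y/2$ and $x_C$. Together with (9) and (11), it gives
$$\tfrac12\sum_{i\in C}\min(|x_i|,1)\le\langle z,y\rangle-\|z\|^2\le\sum_{i\in C}\min\big(|x_i|\|Y_i\|,\tfrac14\|Y_i\|^2\big)\le\tfrac14\sum_{i\in C}\min(|x_i|,1)+\tfrac14E.$$
Thus $\sum_{i\in C}\min(|x_i|,1)\le E$.

At most $16E$ sites of $C$ have $\|Y_i\|>1/4$. At any other site of $C$, either $|x_i|>1$, or (10) gives $|[H^Tz]_i|\ge\psi(1)-1/4\ge1/4$. The entries of $H^TH$ lie in $[0,1]$, so in both cases
$$\sum_{j\in C,\ |j-i|\le D}\min(|x_j|,1)\ge\tfrac14.$$
Summing over these sites gives $|C|\le K_1E$ for a constant $K_1$.

Define $J_i(u)$ as the largest value of $E_u(C)$ over all connected sets $C\ni i$ with $|C|\le K_1E_u(C)$, and as zero if there is no such set. It is nonincreasing in $u$, and part (b) follows.

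**Tail bound.** We use a dyadic counting argument of the kind used for greedy lattice animals (Cox et al., 1993). Suppose that $C$ is such a set, with $E=E_u(C)\ge t$.

For $h\ge0$, let $\nu_h$ count the sites of $C$ with $\|Y_j\|>2^hu/4$. Since $E\le\frac14\sum_h4^h\nu_h$, some $h$ has $\nu=\nu_h\ge8^{-h}E$. Then $8^h\nu\ge t$ and $|C|\le K_18^h\nu$.

Traverse a spanning tree of $C$ starting from $i$. This lists the $\nu$ sites with increments of total length at most $L\nu$, where $L=2DK_18^h$. The number of such lists is at most
$$e^\nu\Big(\sum_{l\in\mathbb Z^d}e^{-|l|/L}\Big)^\nu\le(K8^{hd})^\nu.$$

Among any $\nu$ distinct sites, at least $\nu/K$ have mutually independent patches. By Lemma 2(a), all sites on a given list have $\|Y_j\|>2^hu/4$ with probability at most $\exp(-c\nu2^{h\alpha}u^\alpha)$. For large $u$, decreasing $c$ absorbs the number of lists, uniformly in $h$ and $\nu$.

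Finally, $\nu2^{h\alpha}\ge(8^h\nu)^{\alpha/3}\ge t^{\alpha/3}$. Use half of the exponent for this bound, and the other half to sum over $h\ge0$ and $\nu\ge1$. This proves part (a).

**Amplitudes.** By (a) and (b), with high probability every cluster has fewer than $n/(4D)$ sites, for all $u\ge u^-$. We may then regard a cluster $C$, and the image $z=k*x_C$, as living on $\mathbb Z^d$.

Let $\tilde k$ be the Fourier transform of $k$, and put $s=1/(2D)$. We claim that $\int|\tilde k|^{-s}\le K$ for all $k\in\mathbb K$, with normalized measure on the frequency torus.

Consider first a polynomial $g$ in one variable, with degree at most $D$, roots $\xi_j$ and Mahler measure $\mathcal M$. Then
$$|g(\xi)|=\mathcal M\prod_j\frac{|\xi-\xi_j|}{\max(1,|\xi_j|)},$$
and every coefficient of $g$ has magnitude at most $2^D\mathcal M$. Each factor, raised to the power $-1/2$, has uniformly bounded integral over the unit circle. Hölder's inequality gives $\int|g|^{-s}\le K|g_l|^{-s}$ for every coefficient $g_l$.

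Apply this to one variable at a time, choosing the coefficients that lead to the largest entry of $k$. That entry is at least $|\Omega|^{-1/2}$, which proves the claim.

It follows that the set $\{|\tilde k|<(2K|C|)^{-2D}\}$ has measure at most $1/(2|C|)$. The Fourier transform of $x_C$ has squared modulus at most $|C|\,\|x_C\|^2$. At least half of its energy therefore lies outside this set, and
$$\|x_C\|^2\le K|C|^{4D}\|z\|^2.$$
By (11), $\|z\|^2\le\langle z,y\rangle$. Hence
$$\|z\|^2\le\sum_{j\in C}\|Y_j\|^2\le u^2\big(E_u(C)+|C|/16\big).$$
Since $|C|\le K_1E_u(C)$ and $E_u(C)\le J_i(u)$ for every $i\in C$, part (c) follows. ∎
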